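# The Limits of Exponential Boosting in User Preference Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiplicative gradient descent search algorithm MG [Chen, (2004)] weights index terms by an exponential function of a sum of differences between relevant and irrelevant documents. We ask how much can be gained by allowing any non-decreasing function, any real coefficients and any choice of documents. We answer this for random collections of polynomial size over $n$ binary terms, in which each relevant document has one of $m$ key terms, $2\le m\le n^{1/2-\varepsilon}$, and every other term occurs with probability $1/2$. With high probability, the least number of judged documents that gives a correct ranking is $(1+o(1))\ln(n/m^2)/I(1/m)$, where $I$ is the large deviation rate of a fair sign. For growing $m$ this is $(2+o(1))m^2\ln(n/m^2)$. When $m=n^{o(1)}$, the first iteration of MG attains the threshold. It is then optimal in its family, including the constant, yet no member of the family has Winnow's $O(m\log n)$ bound. We also show that on arbitrary collections, with repeated documents allowed, it is undecidable whether MG stops, even when relevance is a disjunction of two terms.

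## 1 Introduction

Suppose that a user regards a document as relevant exactly when it contains one of $m$ key terms from a vocabulary of size $n$. A retrieval system does not know these terms. It must use her judgments to find a query vector that ranks every relevant document above every irrelevant one. She will judge only a few documents, so their number is the main cost.

The classical methods add judged documents to the query [Rocchio, (1971); Wong *et al.*, (1988)]. Additive methods can be slow. The Perceptron algorithm and Rocchio's algorithm can be forced to make $\Omega(n)$ mistakes [Kivinen *et al.*, (1997); Chen and Zhu, (2002)], and the latter can be forced to make $\Omega(m(n-m))$ when its updating factor is fixed [Chen *et al.*, (2010)]. The multiplicative algorithm Winnow makes only $O(m\log n)$ mistakes [Littlestone, (1988)].

Chen (2004) proposed two multiplicative algorithms for relevance feedback. Algorithm MA extends Winnow and learns from single documents. Algorithm MG learns from misranked pairs. Chen showed that the first iteration of MG boosts the usefulness of a term exponentially, where the procedure of Wong *et al.* boosts it linearly. He gave no convergence bound for MG, and he left the average-case analysis of both algorithms open.

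Two questions arise. Would another boosting curve, better updating factors or further iterations improve on that first iteration? And can the $O(m\log n)$ bound be carried over from MA to MG? The lower bounds above concern linear boosting and answer neither question.

Call a query *balanced* if it is obtained by applying a non-decreasing function to each coordinate of a combination of documents whose coefficients sum to zero. Our contributions are as follows. The first three hold with high probability for the random collections of Section 2, with $2\le m\le n^{1/2-\varepsilon}$.

1. **A sharp threshold.** A balanced query that ranks correctly needs $(1+o(1))S(m)$ documents, and this many suffice. Here $S(m)=\ln(n/m^2)/I(1/m)=\Theta(m^2\log n)$. The lower bound holds even if the documents, coefficients and curve are chosen with knowledge of the key terms.
2. **Optimality of MG.** If $m=n^{o(1)}$, one iteration of MG on randomly drawn documents, half of them relevant, attains the threshold.
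3. **The learning curve.** If $m\to\infty$ and $0<\tau<1$ is fixed, the best balanced query on $\tau S(m)$ documents misranks a random pair with probability $(1-\sqrt\tau)/2+o(1)$.
4. **No worst-case bound.** On arbitrary binary collections, MG stops in $O(\log n)$ iterations when $m=1$. When $m=2$ and documents may repeat, whether it stops is undecidable, even over a fixed vocabulary.

The work closest to our lower bound concerns sparse approximate solutions of games and of margin maximization. Klein and Young (1999) proved bounds of order $v^{-2}\log n$ for accuracy $v$. Grønlund *et al.* (2019) found the optimal order $v^{-2}\log(nv^2)$, which at $v=1/m$ is the order of $S(m)$. Those results concern general matrices and hold up to constant factors. Here the quadratic cost appears for disjunctions, which Winnow learns at a cost linear in $m$, and we obtain both its constant and the error below the threshold.

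The methods of Lemmas 3.2 and 3.3 come from the study of random polytopes. Exponential tilting and the function $I$ appear in [Dyer *et al.*, (1992)]. Inclusions like Lemma 3.3, up to constant factors, appear in [Litvak *et al.*, (2005); Guédon *et al.*, (2019)]. As for item 4, online gradient descent can simulate polynomial-space computation [Chatziafratis *et al.*, (2019)], and replicator dynamics in games is Turing complete [Andrade *et al.*, (2022)]. Our simulation takes place inside a noise-free learning problem with two relevant terms.

Section 2 gives the model. Section 3 proves the threshold, and Section 4 treats termination. Section 5 notes an update that avoids both obstacles. Section 6 lists open problems.

## 2 Vector Space and Random Collections

Documents are vectors in $\{0,1\}^n$, also viewed as sets of terms. A collection $\mathcal D$ consists of the relevant documents $\mathcal D_r$ and the irrelevant documents $\mathcal D_{ir}$. Different documents may have the same vector. The mistakes of a query $\mathbf q\in\mathbb R^n$ are

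$$\Gamma(\mathbf q)=\{(\mathbf d,\mathbf d')\in\mathcal D_{ir}\times\mathcal D_r:\ \mathbf q\cdot\mathbf d\ge\mathbf q\cdot\mathbf d'\}.$$

The query is *acceptable* if $\Gamma(\mathbf q)=\emptyset$.

On binary vectors, the updating function $f$ of MG enters only through $\beta=1+f(1)$. We fix any $\beta>1$. As in Theorem 4.1 of [Chen, (2004)], the algorithm starts from the zero query, zero weights are reset to 1, and the factors of all pairs in an iteration are multiplied.

**Algorithm MG:**

(i) Set $\mathbf q_0=\mathbf z_0=\mathbf 0$ and $k=0$.

(ii) If $\Gamma(\mathbf q_k)=\emptyset$, stop.

(iii) Set $\mathbf z_{k+1}=\mathbf z_k+\sum_{(\mathbf d,\mathbf d')\in\Gamma(\mathbf q_k)}(\mathbf d'-\mathbf d)$, and $q_{i,k+1}=\beta^{z_{i,k+1}}$ for all $i$.

(iv) Increase $k$ by one and go to (ii).

**The random model.** Terms $1,\dots,m$ are *key terms* and the others are *background terms*. A random irrelevant document contains no key term, and contains each background term independently with probability $1/2$. A random relevant document is drawn in the same way and then receives one uniformly chosen key term.

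The collection consists of $K$ independent documents of each kind. We fix $C\ge2$ and $0<\varepsilon<1/2$, and assume

$$n^2\le K\le n^C,\qquad 2\le m\le n^{1/2-\varepsilon}.$$

The *ranking error* of a query is $\mathrm{err}(\mathbf q)=\Pr(\mathbf q\cdot\mathbf d\ge\mathbf q\cdot\mathbf d')$, for a fresh irrelevant $\mathbf d$ and a fresh relevant $\mathbf d'$. "With high probability" means with probability tending to 1 as $n\to\infty$, with $\beta,C,\varepsilon$ fixed.

Define

$$I(\gamma)=\tfrac{1+\gamma}2\ln(1+\gamma)+\tfrac{1-\gamma}2\ln(1-\gamma)=\sum_{j\ge1}\frac{\gamma^{2j}}{2j(2j-1)},\qquad S(r)=\frac{\ln(n/r^2)}{I(1/r)}.$$

For $0<\gamma\le1/2$,

$$\gamma^2/2\le I(\gamma)\le\gamma^2,\qquad I'(\gamma)=\operatorname{artanh}\gamma\le\frac{\gamma}{\sqrt{1-\gamma^2}},\qquad \gamma I'(\gamma)\le\tfrac52I(\gamma).\tag{1}$$

Besides the Chernoff and Hoeffding bounds, we use two published results.

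**Net theorem** [Blumer *et al.*, (1989)]. Draw $N\ge8/p$ independent points from a finitely supported distribution on $\mathbb R^s$. The probability that they all miss some closed halfspace of measure greater than $p$ is at most $2(2N)^{s+1}2^{-pN/2}$.

**Littlewood–Offord inequality** [Erdős, (1945)]. Suppose that at least $M$ coefficients in a weighted sum of independent fair signs have absolute value at least $c>0$. Then the sum lies in any given half-open interval of length $2c$ with probability at most $M^{-1/2}$.

## 3 Average-Case Analysis of Balanced Queries

**Definition 3.1.** *A query $\mathbf q$ is balanced on a set $J\subseteq\mathcal D$ if there are real numbers $\lambda_{\mathbf d}$ and a non-decreasing function $\psi:\mathbb R\to\mathbb R$ such that*

$$q_i=\psi(z_i)\ \text{ for all } i,\qquad \mathbf z=\sum_{\mathbf d\in J}\lambda_{\mathbf d}\mathbf d,\qquad\sum_{\mathbf d\in J}\lambda_{\mathbf d}=0.$$

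Every combination of differences $\mathbf d'-\mathbf d$ has coefficient sum zero. Hence the following algorithms, started from a zero or constant query, produce only queries that are balanced on the judged documents:

- MG, with any step sizes and any selection of pairs;
- the gradient descent procedure of Wong *et al.*;
- Rocchio's algorithm with equal weights on the two centroids;
- the quasi-additive algorithms of [Grove *et al.*, (2001)], applied to pair differences.

Algorithm MA, started from the all-ones query, satisfies the definition except for the zero sum.

The idea of the lower bound is that the key terms must share the positive half of the coefficients. Meanwhile, some background terms agree with the coefficients by chance, however these are chosen.

**Lemma 3.2.** *Let $0<\gamma\le1/2$ and $\lambda\in\mathbb R^s$, and let $\sigma$ be uniform on $\{-1,1\}^s$. Then*

$$\Pr(\lambda\cdot\sigma\ge\gamma\|\lambda\|_1)>\tfrac1{24}\exp\bigl(-sI(\gamma)-5\gamma\sqrt s\bigr).$$

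**Proof.** We may assume $\lambda\ne0$ and, by symmetry, $\lambda\ge0$. Let $Q$ be the law under which the signs are independent with mean $\gamma$. Put $\xi_t=\sigma_t-\gamma$ and $X=\sum_t\lambda_t\xi_t$. The event in question is $X\ge0$.

Under $Q$ we have $E\xi_t^2=1-\gamma^2$ and

$$E\xi_t^4=(1-\gamma^2)(1+3\gamma^2)\le3(E\xi_t^2)^2.$$

So $EX^4\le3(EX^2)^2$, and Hölder's inequality gives $(E|X|)^2\ge EX^2/3$. Since $EX=0$, the Cauchy–Schwarz inequality gives

$$E|X|=2E\max(X,0)\le2\sqrt{EX^2\cdot Q(X\ge0)}.$$

Therefore $Q(X\ge0)\ge1/12$.

The logarithm of the density of $Q$ with respect to the uniform law is

$$\sum_t\ln(1+\gamma\sigma_t)=sI(\gamma)+I'(\gamma)\sum_t\xi_t.$$

By (1), its variance under $Q$ is at most $s\gamma^2$. By Chebyshev's inequality, it exceeds $sI(\gamma)+5\gamma\sqrt s$ with $Q$-probability at most $1/25$. Changing measure on the remaining part of $\{X\ge0\}$ proves the lemma, because $1/12-1/25>1/24$. □

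**Lemma 3.3.** *Let $2\le r\le m$ be an integer, $s=\lfloor(1-\varepsilon)S(r)\rfloor$ and $L=\lceil\ln n\rceil$. With high probability, for every set $J$ of at most $s$ documents and every $\lambda\in\mathbb R^J$, at least $L$ background terms $u$ satisfy*

$$\sum_{\mathbf d\in J}\lambda_{\mathbf d}(2d_u-1)\ge\|\lambda\|_1/r.\tag{2}$$

**Proof.** By padding $\lambda$ with zeros, we may assume $|J|=s$. Choose $L$ disjoint groups of $N=\lfloor(n-m)/L\rfloor$ background terms. For a fixed $J$ and a fixed group, the vectors $(2d_u-1)_{\mathbf d\in J}$ are $N$ independent uniform points of $\{-1,1\}^s$.

By Lemma 3.2, every halfspace (2) has measure greater than

$$p=\tfrac1{24}\exp\bigl(-sI(1/r)-5\sqrt s/r\bigr).$$

By (1), $s\le2r^2\ln n$, so $\sqrt s/r=O(\sqrt{\ln n})$. Since $n/r^2\ge n^{2\varepsilon}$,

$$pN\ge(r^2/n)^{1-\varepsilon}\,n^{1-o(1)}\ge r^2n^{2\varepsilon^2-o(1)}.$$

Apply the net theorem, with a union bound over the groups and the sets $J$. The probability that some group has no term satisfying (2), for some $J$ and $\lambda$, is at most

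$$L(2K)^s\cdot2(2N)^{s+1}2^{-pN/2}\le\exp\bigl(O(r^2\ln^2n)-r^2n^{2\varepsilon^2-o(1)}\bigr)=o(1).\qquad\square$$

**Theorem 3.4.** *In the random model, let $2\le r\le m$ be an integer. With high probability, every query $\mathbf q$ that is balanced on at most $(1-\varepsilon)S(r)$ documents satisfies*

$$\mathrm{err}(\mathbf q)\ge\Bigl(1-\frac{r-1}m\Bigr)\Bigl(\frac12-\frac1{\sqrt{2\ln n}}\Bigr).$$

**Proof.** Assume the conclusion of Lemma 3.3. Take $\lambda,\mathbf z,\psi$ as in Definition 3.1, and put $\kappa=\|\lambda\|_1/(2r)$.

Because the coefficients sum to zero, $z_u=\frac12\sum_{\mathbf d}\lambda_{\mathbf d}(2d_u-1)$. Thus at least $L$ background terms have $z_u\ge\kappa$.

The positive coefficients sum to $\|\lambda\|_1/2=r\kappa$. Each document has at most one key term, so the sum of $z_a$ over any set of key terms is at most $r\kappa$. Hence at most $r-1$ key terms have $z_a>\kappa$.

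Let $a$ be any other key term. Since $\psi$ is non-decreasing, at least $L$ background terms have $q_u\ge q_a$. A fresh pair whose relevant document has key term $a$ is misranked exactly when

$$Y:=\sum_{u>m}q_u(d_u-d'_u)\ge q_a.\tag{3}$$

The variable $Y$ is symmetric. If $q_a\le0$, then (3) has probability at least $1/2$.

If $q_a>0$, write $d_u-d'_u=(\sigma_u-\sigma'_u)/2$ with independent fair signs. Then $Y$ has at least $2L$ coefficients of absolute value at least $q_a/2$. Cover $(-q_a,q_a)$ by two half-open intervals of length $q_a$. The Littlewood–Offord inequality gives $\Pr(|Y|<q_a)\le2/\sqrt{2L}$, so (3) has probability at least $1/2-1/\sqrt{2L}$.

Averaging over the key term completes the proof. □

We now match this bound. Given $r$, let $J_k$ consist of the first $k$ irrelevant documents and the first $k$ relevant documents whose key term is at most $r$. For $r=m$ this is simply a random sample of $k$ documents of each kind.

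**Theorem 3.5.** *In the random model, let $2\le r\le m$ be an integer. With high probability, each of the following queries has error at most $\frac12(1-r/m)$:*

*(a) the query $\mathbf q_1$ obtained by running MG on $J_k$, where $k=\bigl\lceil\frac{(1+\varepsilon)\ln n}{2I(1/r)}\bigr\rceil$;*

*(b) some query balanced on $J_k$, where $k=\lceil(1+\varepsilon)S(r)/2\rceil$.*

**Proof.** In both cases (1) gives $\varepsilon r^2\ln n\le k\le n$ for large $n$. The expected number of eligible relevant documents is $Kr/m\ge n^{3/2}$, so $J_k$ exists with high probability. Its selection does not depend on the background terms.

Pair its documents as $(\mathbf d^t,\mathbf d'^t)$, $1\le t\le k$. For a background term $u$, put $\mathbf g_u=(d'^t_u-d^t_u)_{t\le k}$. For $a\le r$, let $\mathbf e_a$ be the indicator vector of the pairs with key term $a$. For $\mathbf w\in\mathbb R^k$, the vector $\mathbf z=\sum_tw_t(\mathbf d'^t-\mathbf d^t)$ has

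$$z_a=\mathbf w\cdot\mathbf e_a,\qquad z_u=\mathbf w\cdot\mathbf g_u.$$

Put $h=k/r\ge\varepsilon r\ln n$ and $\delta=\varepsilon/15$. It suffices to find $\mathbf w$ with

$$\min_{a\le r}z_a-\max_{u>m}z_u\ge\delta h/2.\tag{4}$$

Indeed, take $q_i=\beta^{kz_i}$. Since $kh=\Omega(\ln^2n)$, for large $n$ every $a\le r$ has $q_a>\sum_{u>m}q_u$, so (3) is impossible. For the other key terms $q_a>0$, so (3) has probability at most $1/2$.

By the Chernoff bound, $\mathbf 1\cdot\mathbf e_a\ge(1-\delta)h$ for all $a\le r$, except with probability $re^{-\delta^2h/2}=o(1)$. Condition on key terms for which this holds.

Call a background term *bad* if $\mathbf 1\cdot\mathbf g_u>(1-2\delta)h$. The left side is half a sum of $2k$ fair signs. By the Chernoff bound, the convexity of $I$, and (1),

$$\Pr(u\text{ is bad})\le e^{-2kI((1-2\delta)/r)}\le e^{-2k(1-5\delta)I(1/r)}.\tag{5}$$

Note that $(1+\varepsilon)(1-5\delta)\ge1+\varepsilon/2$.

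*Part (a).* By (5), the expected number of bad terms is at most $n^{-\varepsilon/2}$. So with high probability there are none, and $\mathbf w=\mathbf 1$ satisfies (4). The first iteration of MG uses all $k^2$ pairs and produces exactly $q_i=\beta^{kz_i}$.

*Part (b).* Now the expected number of bad terms is at most

$$n(n/r^2)^{-1-\varepsilon/2}\le r^2n^{-\varepsilon^2}.$$

So with high probability there are at most $b=\lfloor r^2/\ln^3n\rfloor$ of them. If $b=0$, take $\mathbf w=\mathbf 1$. Otherwise $r\ge\ln^{3/2}n$, and we correct for the bad terms.

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\mathbf e_1,\dots,\mathbf e_r$. Let $\mathbf W_u$ be the sum of $\mathbf g_v$ over the bad terms $v\ne u$. It is independent of $\mathbf g_u$. With high probability, the following hold for all background terms $u$.

1. *$|\mathbf x\cdot\mathbf g_u|\le\|\mathbf x\|_2\sqrt{2\ln n}$ for each $\mathbf x\in\{\mathbf 1,\mathbf e_1,\dots,\mathbf e_r,\Pi\mathbf W_u\}$.* By Hoeffding's inequality, each of these at most $n(r+2)$ conditions fails with probability at most $2n^{-2}$.

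2. *$\|\mathbf g_u\|_2^2\ge k/3$.* The left side is binomial with mean $k/2$, so the total failure probability is at most $ne^{-k/18}=o(1)$.

3. *$\|\mathbf W_u\|_2\le2\sqrt{bk}$.* Let $\mathbf W$ be the sum of $\mathbf g_v$ over a fixed set of at most $b$ terms. Its coordinates are independent and satisfy $Ee^{xW_t}\le e^{bx^2/4}$. Averaging over a centered normal $x$ of variance $1/b$ gives $Ee^{W_t^2/(2b)}\le\sqrt2$. Hence $\Pr(\|\mathbf W\|_2^2>4bk)\le2^{k/2}e^{-2k}$. There are at most $n^b\le e^k$ such sets, so a union bound applies.

The vectors $\mathbf e_a$ are orthogonal, so properties 1 and 2 give, for large $n$,

$$\|\Pi\mathbf g_u\|_2^2\ge k/3-2r\ln n\ge k/4.$$

Set

$$\mathbf w=\mathbf 1-c\sum_{v\text{ bad}}\Pi\mathbf g_v,\qquad c=4\sqrt{2\ln n/k}.$$

Then $z_a=\mathbf 1\cdot\mathbf e_a\ge(1-\delta)h$ for $a\le r$, and

$$z_u=\Bigl(\mathbf 1\cdot\mathbf g_u-c\,[u\text{ is bad}]\,\|\Pi\mathbf g_u\|_2^2\Bigr)-c\,\mathbf g_u\cdot\Pi\mathbf W_u.$$

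If $u$ is bad, the expression in parentheses is at most $\sqrt{2k\ln n}-ck/4=0$. Otherwise it is at most $(1-2\delta)h$. By properties 1 and 3, the last term has absolute value at most

$$16\sqrt b\,\ln n\le16r/\sqrt{\ln n}\le\delta h/2$$

for large $n$. This proves (4). □

**Corollary 3.6.** *In the random model, the following hold with high probability.*

*(a) The least number of documents on which an acceptable balanced query exists is $(1+o(1))S(m)$. The same is true for balanced queries of error zero.*

*(b) If $m=n^{o(1)}$, the first iteration of MG has error zero on $(1+o(1))S(m)$ random documents, half of them relevant.*

*(c) If $m\to\infty$ and $0<\tau<1$ is fixed, the least error of a query balanced on at most $\tau S(m)$ documents is $(1-\sqrt\tau)/2+o(1)$.*

**Proof.** The assumptions of the model remain true when $\varepsilon$ is decreased, so both theorems apply with arbitrarily small $\varepsilon$.

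Take $r=m$. Theorem 3.5(b) gives a query of error zero, which is acceptable. Below the threshold, Theorem 3.4 gives error greater than $1/(3m)$. Apply the net theorem to the difference vectors of $K$ disjoint pairs of $\mathcal D$. Every query with such an error misranks one of these pairs, except with probability $2(2K)^{n+1}2^{-K/(6m)}=o(1)$. This proves (a).

Part (b) follows from Theorem 3.5(a), since $\ln(n/m^2)\sim\ln n$.

For (c), note that $S(\lceil\varphi m\rceil)/S(m)\to\varphi^2$ for fixed $0<\varphi<1$. Take $r=\lceil\varphi m\rceil$. Use Theorem 3.4 with $\varphi$ slightly above $\sqrt\tau$, and Theorem 3.5(b) with $\varphi$ slightly below it. □

Thus an algorithm that uses balanced queries, and obtains a bounded number of judgments per iteration, needs $\Omega(m^2\log n)$ iterations on these collections.

The cost comes from the zero-sum condition, since the model is easy for MA. Start MA from the all-ones query and give it $k$ random irrelevant documents. The key weights stay at 1, and the expected total background weight is at most $n\bigl(\frac{1+1/\beta}2\bigr)^k$. So $k=O(\log n)$ documents give error zero with high probability.

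## 4 Worst-Case Analysis of Algorithm MG

We now let MG run on an arbitrary, fully judged collection. With one key term it is fast.

**Proposition 4.1.** *If relevance is determined by the presence of a single term $a$, then MG stops after $O(\log n)$ iterations, with a constant depending on $\beta$.*

**Proof.** Every pair adds 1 to $z_a$ and at most 1 to any other exponent. So $\Phi=\sum_{i\ne a}q_i/q_a$ is less than $n$ after the first iteration.

Suppose $(\mathbf d,\mathbf d')$ is a mistake in a later iteration. Let $X$ and $Y$ be the parts of $\Phi$ contributed by $\mathbf d'\setminus\mathbf d$ and by $\mathbf d\setminus\mathbf d'$. Then $Y\ge X+1$, and in particular $\Phi\ge1$. The next value of $\Phi$ is at most

$$X+\beta^{-2}Y+\beta^{-1}(\Phi-X-Y)\le\tfrac12(1+\beta^{-2})\Phi.$$

This can happen only $O(\log n)$ times. □

For two key terms we simulate a counter machine. A *firing system* consists of a finite set $U$ with $|U|\ge2$ and an integer matrix $A$ indexed by $U$. In a state $y\in\mathbb Z^U$, coordinate $u$ *fires* if $y_u>0$ and $y_u>y_v$ for every $v\ne u$. The row $A_u$ is then added to $y$. The system stops when no coordinate fires. This is a variant of the Waterfall Model [ais523, (2018)].

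The system is *damped* if there are positive integers $w_u$ with

$$A_{uu}=-3w_u,\qquad|A_{uv}|\le w_u\quad(v\ne u).$$

**Lemma 4.2.** *There is a damped firing system for which stopping from a given initial state is undecidable.*

**Proof.** There is a fixed counter machine for which halting from given initial counter values is undecidable [Minsky, (1967)]. Each instruction halts, increments a counter and jumps, or tests a counter. A test branches on whether the counter is zero, and decrements it if it is not.

Introduce a coordinate $p_j$ for each non-halting instruction $j$, and a coordinate $t_j$ for each test $j$. Encode a configuration with current instruction $\ell$ by

$$x(p_j)=[j=\ell],\qquad x(t_j)=2[j=\ell]-2\nu_j,$$

where $\nu_j$ is the value of the counter tested by $j$. All coordinates are at most 2.

If $\ell$ halts, nothing fires. If $\ell$ tests a zero counter, $t_\ell$ fires. Otherwise $p_\ell$ fires. The firing coordinate $v$ determines the current and next instructions and the change in the counters. It therefore determines the change $F_v$ in $x$. We have $|F_{vv'}|\le4$ and $-2\le F_{vv}\le0$.

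To damp this system, give each $v$ nine helpers $v^1,\dots,v^9$, where $v^i$ has initial value $-i$. Define the rows as follows, with all other entries zero.

- Row $v$ adds $-36$ to $v$, adds $12$ to each helper of $v$, and adds $F_{vv'}$ to each other original coordinate $v'$.
- Row $v^i$ adds $-12$ to $v^i$. It adds $4$ to $v$ if $i<9$, and $4+F_{vv}$ if $i=9$.

This system is damped, with $w_v=12$ and $w_{v^i}=4$. After $v$ fires, its helpers have values $11,10,\dots,3$. The original coordinates stay at most 2, and all other helpers are negative. So these nine helpers fire in order and return to their initial values. Together the ten firings add exactly $F_v$ to $x$. □

**Theorem 4.3.** *There is a constant $n_0$ such that, for every fixed $\beta>1$, it is undecidable whether MG stops on a given collection over $\{0,1\}^{n_0}$, with repeated documents allowed. This holds even when there are four relevant documents and relevance is given by $x_1\vee x_2$.*

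**Proof.** Take the system of Lemma 4.2 and an initial state $y^0$. Fix an integer $\rho$ with $B=\beta^{4\rho}\ge3|U|$. The terms are the key terms $1,2$ and the pairs $(u,i)\in U\times\mathbb Z_4$.

*The documents.* For $j\in\mathbb Z_4$, the $j$-th relevant document contains all $(u,i)$ with $i\ne j$. It also contains term 1 if $j$ is even, and term 2 if $j$ is odd.

Irrelevant documents are added in *patterns*. A pattern is a vector $c\in\{0,\dots,4\}^U$. It contributes $\rho$ copies of each of the four documents

$$\{(u,j+i):u\in U,\ 0\le i<c_u\},\qquad j\in\mathbb Z_4.$$

*The effect of a pattern.* Say that $\mathbf q$ *represents* $y\in\mathbb Z^U$ if both key terms have the same weight $\omega>0$ and every $(u,i)$ has weight $\omega B^{y_u}$. Then every relevant document scores $\omega(1+3\sum_uB^{y_u})$, and every document of pattern $c$ scores $\omega\sum_uc_uB^{y_u}$. So the $16\rho$ pairs of this pattern are all mistakes if

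$$\sum_u(c_u-3)B^{y_u}\ge1,\tag{6}$$

and otherwise none is.

These pairs add $8\rho$ to the exponent of each key term, and $12\rho-4\rho c_u$ to the exponent of $(u,i)$. The difference is $4\rho(1-c_u)$. Updating on them therefore adds $\mathbf 1-c$ to the represented state.

*The rows.* For each $u$, include $w_u$ patterns with $c_u=4$ and with $c_v\in\{0,1,2\}$ for $v\ne u$. Since the system is damped, they can be chosen so that their vectors $\mathbf 1-c$ sum to $A_u$. For each of them, (6) reads

$$B^{y_u}\ge1+\sum_{v\ne u}(3-c_v)B^{y_v}.$$

If $u$ fires, the right side is at most $3|U|B^{y_u-1}\le B^{y_u}$. Conversely, the right side exceeds 1 and every $B^{y_v}$ with $v\ne u$, so the inequality implies that $u$ fires. These patterns therefore produce mistakes exactly when $u$ fires.

*The initial state.* Since $\mathbf q_0=\mathbf 0$, all pairs are mistakes in the first iteration. So $\mathbf q_1$ represents the sum of $\mathbf 1-c$ over all patterns. Add patterns from $\{0,1,2\}^U$ until this sum equals $y^0$. This is possible because each can contribute any vector of $\{-1,0,1\}^U$. These extra patterns never satisfy (6), so they have no later effect.

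From $\mathbf q_1$ on, each iteration of MG performs one firing, and MG stops exactly when the system does. The collection is computable from $y^0$, so the theorem follows from Lemma 4.2. □

In particular, MG runs forever on some of these collections. On the others, no computable function of $|\mathcal D|$ bounds the number of iterations, since such a bound would decide termination. The additive procedure of Wong *et al.* stops on all of them, because an acceptable query exists.

## 5 Averaging the Multiplicative Factors

Feedback in pairs is not itself the cause of either obstacle. Both disappear if the factors $1+d'_i-d_i$ are averaged over the pairs. The resulting rule is the Prod update of [Cesa-Bianchi *et al.*, (2007)] with learning rate 1. Its analysis is the usual potential argument, included for comparison.

**Algorithm AG:**

(i) Set $\mathbf q=(1,\dots,1)$.

(ii) If $\Gamma(\mathbf q)=\emptyset$, stop. Otherwise let $\mathbf g$ be the average of $\mathbf d'-\mathbf d$ over any non-empty subset of $\Gamma(\mathbf q)$.

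(iii) Replace each $q_i$ by $(1+g_i)q_i$ and go to (ii).

**Proposition 5.1.** *On any binary collection whose relevance is a disjunction of $m$ terms, AG makes at most $m\log_2(n/m)$ updates.*

**Proof.** The weights stay non-negative. Their sum never increases, because $\mathbf q\cdot\mathbf g\le0$. So the product of the key weights is at most $(n/m)^m$. The key terms satisfy $g_a\ge0$ and $\sum_ag_a\ge1$. Each update therefore multiplies that product by $\prod_a(1+g_a)\ge2$. □

With one pair per iteration, AG uses at most $2m\log_2(n/m)$ judged documents. Its queries need not be balanced.

## 6 Concluding Remarks

On the random collections studied here, with $m=n^{o(1)}$, one round of exponential boosting uses asymptotically as few documents as any balanced query can. For $m=n^\mu$ with $0<\mu<1/2$, the best balanced query uses asymptotically the fraction $1-2\mu$ of the documents that Theorem 3.5(a) gives to MG. To get below order $m^2\log n$, an algorithm must use queries that are not balanced.

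Three problems remain open.

1. The query in Theorem 3.5(b) is built with knowledge of the key terms. Does a normalized form of MG reach the same threshold?
2. What is the threshold when background terms have unequal frequencies, or when relevant documents have several key terms?
3. Theorem 3.4 counts documents. If a collection of polynomial size is fully judged, do balanced gradient methods with the best step sizes still need $\Omega(m^2\log n)$ iterations in the worst case?
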